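# Two Samples from Each of Many Diverse Sparse Domains Identify Private and Shared Factors under Nonlinear Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a sparsity penalty recovers the private/shared decomposition of multi-domain data if the decoder is an arbitrary smooth embedding. In our setting, domains are drawn from a population. Within each domain the two codes are independent, the private code lies on a domain-specific submanifold, and the shared code has a smooth positive density. Only two samples are observed per domain. If the submanifolds cover the private space and have no common direction, the sparsest model that fits these pairs identifies the private factor and both latent dimensions. If the shared densities also vary enough, it identifies the shared factor too. For periodic latents, under uniform versions of these conditions and a common sparsity level, $L$ noiseless pairs recover a $C^k$ decoder at the rate $L^{-1/2+O(1/k)}$, up to mixing within each factor. No estimator beats $L^{-1/2}$.

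## 1. Introduction

Data often arrive as many small collections. Consider a photo archive with one album per object. Position and lighting change in every album. The shape of the object changes in only a few ways, and these differ between albums: a door swings, a lamp bends. We would like to learn which variations are common to all albums, even though no album is large enough to be modelled alone.

Anonymous (n.d.) proposed learning such a decomposition with a masked decoder and a penalty on the number of latent coordinates. Their identifiability result concerns a linear decoder and two domains, and they leave nonlinear decoders open. That result does not carry over as it stands. With finitely many masked domains, a nonlinear decoder can mix the factors inside one domain without changing any distribution (Section 3). Existing nonlinear results therefore restrict the decoder, compare entire domain distributions, or impose special structure on paired samples.

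We show that many domains can replace restrictions on the form of the decoder, and that two samples from each are enough. The two samples need not agree in any factor, and the learner is not given the masks. We require sparse domains that cover the private space, independent codes within each domain, and two diversity conditions. On compact periodic latent spaces, uniform versions of these conditions give a nearly parametric rate for very smooth decoders.

The proof rests on two facts. First, the singularities created by sparsity cannot cancel when pairs are pooled across domains. They reveal the private factor. Second, exchanging the shared codes of a pair preserves its distribution. Once the private factor is known, this pooled symmetry forces independence in almost every individual domain.

## 2. Method

The latent vector is $(y,c)\in\mathcal Y\times\mathcal C$, where $y$ is private and $c$ is shared. Each of $\mathcal Y$ and $\mathcal C$ is a Euclidean space or a torus with angle coordinates. Their dimensions are $e$ and $q$, and $m=e+q$. Fix an integer $k>d$. A *model* $\mathcal M=(g,\Lambda)$ consists of:

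- a proper $C^k$ embedding $g:\mathcal Y\times\mathcal C\to\mathbb R^d$, the decoder;
- a distribution $\Lambda$ over domains $(\nu,\pi)$. Here $\nu$ is a probability measure on $\mathcal Y$, and $\pi$ is a $C^k$ probability density on $\mathcal C$ with $\mathbb E\|\pi\|_{C^k(D)}^2<\infty$ for every compact $D$.

We draw a domain and observe two independent samples from $\mu=g_\#(\nu\otimes\pi)$. The pair has law

$$Q(\mathcal M)=\mathbb E_\Lambda[\mu\otimes\mu].\tag{1}$$

Given the empirical law $Q_L$ of $L$ independent pairs, we minimize

$$\|Q_L-Q(\hat{\mathcal M})\|_*+\beta\, r(\hat{\mathcal M}),\qquad r(\hat{\mathcal M})=\hat e+\lambda\hat q,\quad 0<\lambda<1.\tag{2}$$

The norm $\|\cdot\|_*$ is dual to the Sobolev norm of $H^{d+1}(\mathbb R^{2d})$, so it is a kernel discrepancy (Gretton et al., 2012). The penalty $r$ adapts that of Anonymous (n.d.), making shared coordinates cheaper than private ones.

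**Identifiability** The following assumptions concern only the true model, for which $e,q\ge1$.

**(A1) Sparse domains.** Almost surely, $\pi>0$, and $\nu$ has a positive continuous density $\rho$ on a connected embedded $C^1$ submanifold $P\subset\mathcal Y$. The average $\bar\nu=\mathbb E\nu$ has full support.

The submanifold $P$ plays the role of the mask, and its dimension may differ between domains. Draw a domain and then $y\sim\nu$. Let $\Pi$ be the orthogonal projection onto $T_yP$, which we assume to be measurable. Put $j(c)=(\pi(c),\nabla\pi(c))\in\mathbb R^{1+q}$.

**(A2) No private direction is active in every domain.** Almost surely, $\mathbb E[I-\Pi\mid y]\succ0$.

**(A3) The shared density varies.** For every $c$, almost surely, $\mathbb E[\Pi\otimes j(c)j(c)^\top\mid y]\succ0$.

If $\pi$ is drawn independently of $\nu$, then (A3) says that the tangent spaces through $y$ span $\mathbb R^e$ and the vectors $j(c)$ span $\mathbb R^{1+q}$.

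**Theorem 2.1.** *Suppose that $\mathcal M$ satisfies (A1) and (A2). Let $\hat{\mathcal M}$ be any model, of any latent dimensions, with $Q(\hat{\mathcal M})=Q(\mathcal M)$. Then $r(\hat{\mathcal M})\ge r(\mathcal M)$. If equality holds, then $(\hat e,\hat q)=(e,q)$ and the following hold.*

1. *There are diffeomorphisms $\alpha$ and $\phi_y$ with $\hat g^{-1}\circ g(y,c)=(\alpha(y),\phi_y(c))$.*
2. *In almost every true domain, the learned private and shared codes are independent.*
3. *If (A3) also holds, then $\phi_y$ does not depend on $y$. Both factors are then identified up to mixing within each.*

Part 2 explains why two samples are enough. Any ambiguity left in the shared code is compatible with the whole distribution of almost every domain, so testing independence on larger domains would not remove it. This is not because pairs determine $\Lambda$. Even a mixture of $J$ domains can need $2J-1$ samples per domain to be identified (Vandermeulen & Scott, 2019).

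**Estimation from Finitely Many Pairs** Let $\mathfrak M(B,k)$ be the class of models on tori, of total dimension at most $d$, such that

$$\|g\|_{C^k}\le B,\qquad |g(z)-g(z')|\ge \operatorname{dist}(z,z')/B,\qquad \|\pi\|_{C^k}\le B\ \text{ a.s.}\tag{3}$$

We read the top-order bounds as Lipschitz bounds on the derivatives of order $k-1$, so that the class is closed. The private laws are unrestricted. For the true population we assume more.

**(U) Uniformity.** (A1)–(A3) hold, and:

- All $P$ have the same dimension $p$. Within distance $1/B$ of each of its points, $P$ is the graph over its tangent plane of a function with $C^2$ norm at most $B$.
- The density $\rho$ is $B$-Lipschitz. The functions $\rho$, $\pi$ and the density of $\bar\nu$ take values in $[1/B,B]$.
- The matrices in (A2) and (A3) are at least $I/B$.

We measure error by

$$\operatorname{Err}(\hat g,g)=\inf_{\alpha,\gamma}\|\hat g\circ(\alpha\times\gamma)-g\|_\infty,$$

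where $\alpha,\gamma$ range over diffeomorphisms. The error is infinite if the dimensions differ.

**Theorem 2.2.** *There is a number $C_d$, depending only on $d$, such that the following holds for $k>2C_d$. Fix $\Lambda$ satisfying (U), and take $\beta=L^{-1/4}$.*

1. *For every $\delta>0$ there are $C$ and $L_0$ with the following property. If $(g,\Lambda)\in\mathfrak M(B,k)$ and $L\ge L_0$, then with probability at least $1-\delta$, every minimizer of (2) over $\mathfrak M(B,k)$ satisfies*
$$\operatorname{Err}(\hat g,g)\le C\,L^{-1/2+C_d/k}.$$
2. *Suppose that some $(g,\Lambda)\in\mathfrak M(B,k)$ has a decoder satisfying (3) with $B/2$ in place of $B$. Then there is $c>0$ such that, for large $L$, every estimator has error at least $cL^{-1/2}$ with probability at least $1/3$ for some decoder in the class. This holds even if the estimator knows $\Lambda$.*

*The constants $C,L_0,c$ may depend on $\Lambda,B,k,d,\lambda,\delta$.*

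The estimator in part 1 does not know the data manifold, the latent dimensions, the sparsity level or $\Lambda$.

**Related Work** For masked latents, Xu et al. (2024) treat linear decoders, and piecewise linear decoders with Gaussian latents. Other nonlinear private/shared results use anchor features (Moran & Krishnan, 2026) or orthogonal Jacobian blocks (Timilsina et al., 2026). Khemakhem et al. (2020), Kong et al. (2022) and Shrestha & Fu (2024) allow general decoders, but their identification arguments use the full distribution of each domain. Our (A3) is modelled on the variability condition of Khemakhem et al. Here, however, domains may be mutually singular, and each is seen only twice.

Among results for pairs, Locatello et al. (2020) and von Kügelgen et al. (2021) require some factors to agree exactly within a pair. Hyvärinen & Morioka (2017) and Klindt et al. (2020) require the pair law to factorize over latent coordinates. We require neither. Manring & Huang (2026) also exploit non-smooth latent laws, with analytic mixing. Lyu & Fu (2022) give finite-sample guarantees for contrastive nonlinear ICA.

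Exchanging codes is a familiar training device (Mathieu et al., 2016; Park et al., 2020). Our first proof step adapts the classical description of the wave front set of a measure on a submanifold (Hörmander, 1983). To our knowledge, the passage from pooled exchange symmetry to independence within each domain is new, as is its quantitative form.

## 3. Examples

We give analytic examples and report no numerical experiments.

**Masked Domains** Let $y=b+u\odot z$. The binary mask $u$ and an independent standard Gaussian offset $b$ are drawn once per domain, and $z$ is standard Gaussian. Suppose that each coordinate of $u$ takes both values with positive probability. Let $\pi=N(b',I)$, with another independent standard Gaussian offset $b'$. Then (A1)–(A3) hold. This includes the two masks of Anonymous (n.d.), once offsets are added.

The assumptions also hold for $y=b+Wz$, where each domain draws its own Gaussian matrix $W\in\mathbb R^{e\times p}$ with $1\le p<e$. In this case the latent pair law has a density, so no factor agrees within a pair.

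For an example of (U), let $\nu$ be uniform on a unit $p$-sphere that is uniformly rotated and translated in the torus, with $1\le p<e$. Independently, choose $\pi$ uniformly among the densities proportional to $2\pm\cos c_i$ and $2\pm\sin c_i$. Then $\mathbb E[\Pi\mid y]=(p/e)I$, and (U) holds for large $B$.

**Counterfactual Generation** In the setting of Theorem 2.2, encode $g(y,c)$ and $g(y',c')$ by nearest points on the learned manifold. Decode the private code of the first together with the shared code of the second. By (3), the result is within $O(\operatorname{Err}(\hat g,g))$ of $g(y,c')$. This holds uniformly, including for inputs from different or unseen domains.

**What Cannot Be Dropped** The following examples use measure-preserving maps, as in Hyvärinen & Pajunen (1999).

*One sample per domain.* In the torus example, a single latent sample is uniform. Composing $g$ with any volume-preserving diffeomorphism leaves the observed law unchanged.

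*Finitely many domains.* Suppose that there are finitely many smooth closed submanifolds $P$, with smooth densities, and that one of positive dimension has a point lying on no other. Near that point, choose coordinates that straighten $P$, with $y_1$ running along it. For a small bump function $H$ of all the latent variables, the field

$$(\rho\pi)^{-1}\big(\partial_{c_1}H\,\partial_{y_1}-\partial_{y_1}H\,\partial_{c_1}\big)$$

preserves every domain law. Its flow makes the private code depend on $c$.

*A fixed shared density.* If $\pi$ is the same in every domain and $q\ge2$, apply a $\pi$-preserving flow to $c$ for a time that depends on $y$. No domain law changes. So part 3 of Theorem 2.1 needs a condition such as (A3), although parts 1 and 2 do not.

**Conclusion** Under (A1)–(A3), two samples per domain identify the private/shared decomposition for an arbitrary smooth embedding. On tori under (U), the rate is optimal up to $O(1/k)$ in the exponent. The results concern noiseless observations and global minimizers. Efficient minimization of (2) remains open, as do rates under noise or unequal sparsity levels.

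## References

Anonymous. Learning switchable representation with masked decoding and sparse encoding. Manuscript, n.d.

Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B., and Smola, A. A kernel two-sample test. *JMLR*, 2012.

Hörmander, L. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

Hyvärinen, A. and Morioka, H. Nonlinear ICA of temporally dependent stationary sources. *AISTATS*, 2017.

Hyvärinen, A. and Pajunen, P. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 1999.

Khemakhem, I., Kingma, D., Monti, R., and Hyvärinen, A. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.

Klindt, D., et al. Towards nonlinear disentanglement in natural data with temporal sparse coding. arXiv:2007.10930, 2020.

Kong, L., et al. Partial disentanglement for domain adaptation. *ICML*, 2022.

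Locatello, F., et al. Weakly-supervised disentanglement without compromises. *ICML*, 2020.

Lyu, Q. and Fu, X. On finite-sample identifiability of contrastive learning-based nonlinear independent component analysis. *ICML*, 2022.

Manring, I. and Huang, K. Kinks vs. smoothness: Identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.

Mathieu, M., et al. Disentangling factors of variation in deep representations using adversarial training. *NeurIPS*, 2016.

Moran, G. E. and Krishnan, A. Nonlinear multi-study sparse factor analysis. arXiv:2601.18128, 2026.

Park, T., et al. Swapping autoencoder for deep image manipulation. *NeurIPS*, 2020.

Shrestha, S. and Fu, X. Content-style learning from unaligned domains: Identifiability under unknown latent dimensions. arXiv:2411.03755, 2024.

Timilsina, S., Nguyen, H.-S., Shrestha, S., and Fu, X. Content-style identification via differential independence. arXiv:2605.17827, 2026.

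Vandermeulen, R. and Scott, C. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 2019.

von Kügelgen, J., et al. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021.

Xu, D., et al. A sparsity principle for partially observable causal representation learning. *ICML*, 2024.

# A. Proof of Theorem 2.1

By (A1), the law of one sample has support equal to the image of $g$. The image of $\hat g$ is closed and carries this law, so it contains the image of $g$. Hence $h=\hat g^{-1}\circ g$ is a proper embedding, and $m\le\hat m\le d$.

**Step 1: the learned shared directions are tangent to almost every true domain.** We work in the learned latent space. Let $\chi(z)=\chi_1(\hat y)\chi_2(\hat c)$ be a smooth nonnegative cutoff supported in a coordinate box. For a measure $\mu$, put

$$F_\mu(\xi)=\int e^{-i\xi\cdot z}\chi(z)\,d\mu(z),\qquad \xi=(\xi_y,\xi_c).$$

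The quantity $\mathbb E|F_\mu(\xi)|^2$ depends only on the pair law. Computing it under $\hat{\mathcal M}$ and integrating by parts in $\hat c$ gives

$$\mathbb E|F_\mu(\xi)|^2\le C(1+|\xi_c|)^{-2k}.$$

The same bound therefore holds for the true domains $\mu=h_\#(\nu\otimes\pi)$. Since $k>\hat m$, the function $\mathbb E|F_\mu|$ is integrable on each cone $\Gamma_i=\{|\xi_c|>|\xi|/i\}$. So almost every true domain has $F_\mu\in L^1(\Gamma_i)$ for all $i\in\mathbb N$ and all $\chi$ in a countable family whose positivity sets cover the space.

Fix such a domain. It has a positive continuous density on $N=h(P\times\mathcal C)$. Let $z_0\in N$, $T=T_{z_0}N$ and $n=\dim T$. Suppose that some $\xi^0\in T^\perp$ has $\xi^0_c\ne0$. Then $n<\hat m$, and $\xi^0\in\Gamma_i$ for some $i$.

Choose $\chi$ with $\chi(z_0)>0$, and choose $0\le\vartheta\in C_c^\infty(\Gamma_i)$ with $\vartheta(\xi^0)>0$. Put

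$$\varphi(w)=\int e^{-i\xi\cdot w}\vartheta(\xi)\,d\xi,\qquad I(t)=\int\varphi\Big(\frac{z-z_0}{t}\Big)\chi(z)\,d\mu(z).$$

By Fubini, $|I(t)|\le t^{\hat m}\|\vartheta\|_\infty\|F_\mu\|_{L^1(\Gamma_i)}$.

On the other hand, $N$ is a $C^1$ graph near $z_0$ and $\varphi$ decays rapidly. By dominated convergence, as $t\to0$, $t^{-n}I(t)$ tends to a positive multiple of $\int_T\varphi$. That integral is a positive multiple of $\int_{T^\perp}\vartheta>0$. This contradicts $n<\hat m$. Hence every tangent space of $N$ contains all the learned shared directions.

**Step 2: the private factor.** For $\bar\nu$-almost every $y$, (A2) holds, and Step 1 applies to almost every domain conditionally on $y$. Fix such a $y$ and any $c$.

A learned shared direction at $h(y,c)$ equals $Dh(y,c)(v,v')$ for a unique $(v,v')$. By Step 1, $(I-\Pi)v=0$ almost surely given $y$. Then (A2) gives $v=0$. Thus

$$0\oplus\mathbb R^{\hat q}\subset Dh(y,c)(0\oplus\mathbb R^q),\tag{4}$$

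and in particular $\hat q\le q$. Since $r(\hat{\mathcal M})=\hat m-(1-\lambda)\hat q$, we get $r(\hat{\mathcal M})\ge r(\mathcal M)$. Equality forces $\hat m=m$ and $\hat q=q$.

In that case the image of $h$ is open and closed, so $h$ is a diffeomorphism. The inclusion (4) is an equality on a dense set, and hence everywhere. Both shared spaces are connected, so $h$ and $h^{-1}$ map shared fibers into shared fibers. This proves part 1.

**Step 3: exchanging the shared codes.** Let $K=\mathbb E(\nu\otimes\pi)^{\otimes2}$ be the true latent pair law, and define

$$\sigma(y,c,y',c')=(y,c',y',c).$$

The map $\sigma$ preserves the latent pair law of every model. Hence $K$ is preserved by

$$(h\times h)^{-1}\circ\sigma\circ(h\times h)\circ\sigma:\ (y,c,y',c')\mapsto(y,\psi(c),y',\psi^{-1}(c')),\tag{5}$$

where $\psi=\psi_{y,y'}=\phi_y^{-1}\circ\phi_{y'}$.

Draw a domain, and draw $y,y'$ independently from $\nu$. For a bounded continuous $f$ and $n\in\mathbb Z$, put $Z_n=\int f\circ\psi^n\,d\pi$. By (5),

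$$\mathbb E[Z_aZ_b]=\int f(\psi^ac)f(\psi^bc')\,dK=\mathbb E[Z_{a+1}Z_{b-1}].$$

So $\mathbb E[Z_aZ_b]=u(a+b)$ for a bounded function $u$ on $\mathbb Z$. Moreover,

$$u(2n+2)-2u(2n)+u(2n-2)=\mathbb E(Z_{n+1}-Z_{n-1})^2\ge0.$$

A bounded convex sequence on $\mathbb Z$ is constant. Therefore $Z_2=Z_0$ almost surely.

Apply this to a countable measure-determining family of functions $f$, and use continuity in $(y,y')$. For almost every domain, we obtain

$$(\psi_{y,y'}\circ\psi_{y,y'})_\#\pi=\pi\qquad\text{for all }y,y'\in P.\tag{6}$$

**Step 4: the shared factor.** Define the vector field $X_v=(D_c\phi_y)^{-1}(D_y\phi_y)v$ on $\mathcal C$. Test (6) against a compactly supported $C^1$ function, and differentiate at $y'=y$ along a curve in $P$ with velocity $v$. The derivative of $\psi\circ\psi$ is $2X_v$, so

$$\operatorname{div}(\pi X_v)=0\qquad\text{for all }y\in P,\ v\in T_yP.\tag{7}$$

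For $f\in C_c^1$, the derivative of $\int f\circ\phi_y\,d\pi$ along $v$ is $\int X_v\cdot\nabla(f\circ\phi_y)\,d\pi$. This vanishes by (7). Since $P$ is connected, $(\phi_y)_\#\pi$ is constant on $P$. This proves part 2.

Finally, fix $c$, and let $J(y)$ be the matrix of the linear map $v\mapsto(\operatorname{div}X_v(c),X_v(c))$. It does not depend on the domain. Equation (7) says that $\Pi J(y)^\top j(c)=0$ almost surely. By (A3), the quadratic form $J\mapsto\mathbb E[\,|\Pi J^\top j(c)|^2\mid y]$ is positive definite. So $J(y)=0$ for almost every $y$, and by continuity for all $y$. Thus $D_y\phi_y=0$, which proves part 3. □

# B. Proof of Theorem 2.2

Put $s=d+1$ and $\ell=k-2$. Constants hidden in $\lesssim$, $\gtrsim$ and $O(\cdot)$ may depend on $\Lambda,B,k,d,\lambda$. The letter $D$ denotes an exponent that depends only on $d$ and may change between occurrences. We take $k$ large compared with these exponents.

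A *bump of radius $r$* takes values in $[0,1]$, is supported in a ball of radius $r$, equals $1$ on the concentric ball of half that radius, and has $n$th derivatives $O(r^{-n})$.

We begin with a quantitative substitute for Step 3 of Appendix A.

**Lemma B.1.** *Let $\pi$ be a random density on the torus $\mathcal C$, with $\pi\ge1/B$ and $\|\pi\|_{C^1}\le B$. Let $X$ be a fixed $C^1$ vector field, and put*

$$\dot\pi=\operatorname{div}(\pi X),\qquad F(c,c')=\mathbb E[\dot\pi(c)\pi(c')],\qquad R(c,c')=F(c,c')-F(c',c).$$

*Then $\|F\|_2\lesssim\|R\|_2$, with a constant independent of $X$ and of the law of $\pi$.*

*Proof.* Let $\bar\pi=\mathbb E\pi$. Use the inner product $\langle f_1,f_2\rangle=\int f_1f_2/\bar\pi$ and its tensor square. Their norms are equivalent to the $L^2$ norms. For independent copies $\pi_1,\pi_2$,

$$2\|F\|^2=\|R\|^2+2\,\mathbb E\big[\langle\dot\pi_1,\pi_2\rangle\langle\pi_1,\dot\pi_2\rangle\big].$$

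Integrating $\operatorname{div}(\pi_1\pi_2X/\bar\pi)$ over the torus gives

$$\langle\dot\pi_1,\pi_2\rangle+\langle\pi_1,\dot\pi_2\rangle=\int\frac{\pi_1\pi_2}{\bar\pi^2}\,\mathbb E\dot\pi .$$

Since $\mathbb E\dot\pi(c)=\int R(c,c')\,dc'$, this sum is $O(\|R\|_2)$. The inequality $ab\le(a+b)^2/4$ finishes the proof. □

**Proposition B.2.** *Let $\mathcal M=(g,\Lambda)$ be as in Theorem 2.2. There is $\zeta_0>0$, independent of $g$, with the following property. If $\hat{\mathcal M}\in\mathfrak M(B,k)$ has $r(\hat{\mathcal M})\le r(\mathcal M)$ and $\zeta:=\|Q(\hat{\mathcal M})-Q(\mathcal M)\|_*\le\zeta_0$, then $(\hat e,\hat q)=(e,q)$ and*

$$\operatorname{Err}(\hat g,g)\lesssim\zeta^{1-D/\ell}.$$

*Proof.* **Step 1: reduction to a small perturbation.** The class $\mathfrak M(B,k)$ is compact, with $C^{k-1}$ convergence of decoders and weak convergence of populations. The pair law is continuous on it.

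Consider any sequence of pairs of models as in the statement, with $\zeta\to0$. Along a subsequence the dimensions are constant and both models converge. Theorem 2.1 applies to the limits, with smoothness $k-1>d$. So the dimensions agree, and the limiting decoders differ by a product of diffeomorphisms.

By (3), the image of $g$ has a tubular neighborhood of uniform width. On this tube, let $f$ be nearest-point projection followed by $g^{-1}$. It has bounded $C^\ell$ norm.

The subsequence argument shows that, for small $\zeta$, the learned manifold lies in the inner half of the tube. It also shows that $u_0=f\circ\hat g$ is $C^1$-close to a product of uniformly bi-Lipschitz diffeomorphisms.

Let $\alpha(y)$ be the private part of $u_0(y,0)$, and let $\gamma(c)$ be the shared part of $u_0(0,c)$. These are diffeomorphisms, and they and their inverses are bounded in $C^\ell$. Replace $\hat g$ by $\hat g\circ(\alpha\times\gamma)^{-1}$, and transport the learned latent laws accordingly. Then

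$$u:=f\circ\hat g=\mathrm{id}+(a,b),\qquad a(\cdot,c_*)=0,\qquad b(y_*,\cdot)=0,$$

where $y_*=\alpha(0)$ and $c_*=\gamma(0)$. Put

$$\eta=\max(\|a\|_\infty,\|b\|_\infty),\qquad \eta_\perp=\|\hat g-g\circ u\|_\infty.$$

Both tend to zero uniformly as $\zeta\to0$, and $\operatorname{Err}(\hat g,g)\lesssim\eta+\eta_\perp$. It remains to bound each of them when it is nonzero.

Any $C^s$ function on the product of two tubes can be cut off to a function on $\mathbb R^{2d}$ whose $H^s$ norm is at most a constant times its $C^s$ norm. Its expectations under the two pair laws therefore differ by $O(\zeta)$ times that norm.

**Step 2: the normal error.** The function $\hat g-g\circ u$ is bounded in $C^\ell$. By the Landau–Kolmogorov inequality, its derivative is $O(\eta_\perp^{1-1/\ell})$. So there is a unit vector $v$ such that $\langle v,\hat g-g\circ u\rangle\ge\eta_\perp/2$ on a ball of radius $r\asymp\eta_\perp^{1/\ell}$ about some $z_0$.

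Let $\chi$ be a bump of radius $r/2$ about $u(z_0)$. Consider two functions of the first sample:

$$\Phi_1(x)=\chi(f(x)),\qquad \Phi_2(x)=\chi(f(x))\,\langle v,x-g(f(x))\rangle.$$

Both have $C^s$ norm $O(r^{-s})$. Under the true model, $\mathbb E\Phi_1\gtrsim r^m$ and $\mathbb E\Phi_2=0$. Under the learned model, $\mathbb E\Phi_2\ge(\eta_\perp/2)\,\mathbb E\Phi_1$. It follows that $\eta_\perp r^{m+s}\lesssim\zeta$, so $\eta_\perp\lesssim\zeta^{1-D/\ell}$.

**Step 3: the linearized exchange.** Put $\omega=\eta^{1/\ell}$. The Landau–Kolmogorov inequality gives

$$\|(a,b)\|_{C^n}\lesssim\eta\,\omega^{-n},\qquad n\le\ell.\tag{8}$$

Let $K$ and $\hat K$ be the two latent pair laws, and let $U=u\times u$. By Step 1, the integrals of a function $\Phi$ under $K$ and $U_\#\hat K$ differ by $O(\zeta\|\Phi\|_{C^s})$. The map $\sigma$ preserves $K$, and $U\sigma U^{-1}$ preserves $U_\#\hat K$. Hence $\tau=U\sigma U^{-1}\sigma$ satisfies

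$$\Big|\int(\Phi\circ\tau-\Phi)\,dK\Big|\lesssim\zeta\|\Phi\|_{C^s}.$$

By (8), $\tau=\mathrm{id}+W+O(\eta^2/\omega)$, where

$$\begin{aligned}
W_y&=a(y,c)-a(y,c'),& W_{y'}&=a(y',c')-a(y',c),\\
W_c&=b(y,c)-b(y',c),& W_{c'}&=b(y',c')-b(y,c').
\end{aligned}$$

Taylor expansion now gives

$$\Big|\int W\cdot\nabla\Phi\,dK\Big|\lesssim(\zeta+\eta^2/\omega)\,\|\Phi\|_{C^s}.\tag{9}$$

We will deduce from (9) that

$$\eta\,\omega^D\lesssim\zeta+\eta^2/\omega.\tag{10}$$

This suffices. For $\ell>D+1$ and small $\eta$, the last term is absorbed into the left side. That leaves $\eta^{1+D/\ell}\lesssim\zeta$, so $\eta\lesssim\zeta^{1-D/\ell}$.

We use one consequence of (U). Let $H$ be Lipschitz and supported in the ball of radius $3$. Writing $P$ as a graph shows that, uniformly over domains, points $y\in P$ and small $t$,

$$t^{-p}\int H\Big(\frac{y'-y}{t}\Big)\,d\nu(y')=\rho(y)\int_{T_yP}H+O(t\operatorname{Lip}H).\tag{11}$$

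We prove (10) in two cases. They are separated by an exponent $N\ge1$, depending only on $d$, which is fixed at the end of Step 5.

**Step 4: the case $A:=\|a\|_\infty\ge\eta\omega^N$.** Choose $(y_0,c_0)$ with $a(y_0,c_0)=Av$ and $|v|=1$. Put $r=\omega^{N+2}$ and $t=r^2$, and write $w=(y'-y)/t$. Define

$$G(w)=(1-|w|^2)_+^{s+1},\qquad \Phi=\chi(y)\chi_0(c)\chi_*(c')\int_0^1G(w+\theta v)\,d\theta,$$

where $\chi,\chi_0,\chi_*$ are bumps of radius $r$ about $y_0,c_0,c_*$.

On the support of $\Phi$, (8) gives $W_y=Av+O(A\omega)$ and $W_{y'}=-Av+O(A\omega)$. Derivatives of the bumps contribute $O(\eta/r)$, which is $O(A\omega/t)$. On this support, therefore,

$$W\cdot\nabla\Phi=\frac{2A}{t}\,\chi\chi_0\chi_*\,[G(w)-G(w+v)]+O(A\omega/t).$$

The support has $K$-mass $O(r^{e+2q}t^p)$. Direct integration gives

$$\int_{T_yP}[G(w)-G(w+v)]\,dw=\text{const}\cdot\Big[1-\big(1-|(I-\Pi)v|^2\big)^{s+1+p/2}\Big]\gtrsim|(I-\Pi)v|^2.$$

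Now use (11), the lower density bounds and the uniform form of (A2). For small $\omega$, they give

$$\int W\cdot\nabla\Phi\,dK\gtrsim A\,r^{e+2q}t^{p-1}.$$

Since $\|\Phi\|_{C^s}\lesssim t^{-s}$, inequality (9) yields (10).

**Step 5: the case $\|a\|_\infty<\eta\omega^N$.** Now $\|b\|_\infty=\eta$. Since $b(y_*,\cdot)=0$, some $(y_0,c_0)$ has $|D_yb(y_0,c_0)|\gtrsim\eta$. Put

$$X_w=D_yb(y_0,\cdot)\,w,\qquad r=\omega^{12q+22},\qquad t=r^{e+3}.$$

Let $\chi$ be a bump of radius $r$ about $y_0$. Define a measure $\mathfrak m$ on pairs $(w,\pi)$ by

$$\int H\,d\mathfrak m=r^{-e}\,\mathbb E\int\chi(y)\rho(y)\int_{T_yP}H(w,\pi)\,dw\,d\nu(y).$$

It has bounded mass on $\{|w|\le3\}$. The uniform form of (A3) gives

$$\int_{|w|\le1}\operatorname{div}(\pi X_w)(c_0)^2\,d\mathfrak m\gtrsim\eta^2.\tag{12}$$

*Choosing one direction.* Take $O(r^{-e})$ smooth functions $G_i\ge0$ whose sum is at most $1$ and equals $1$ on the unit ball. Choose each $G_i$ supported within distance $r$ of a point $w_i$ with $|w_i|\le2$, and with $n$th derivatives $O(r^{-n})$. Put $m_i=\int G_i\,d\mathfrak m$. When $m_i>0$, let $\mathbb E_i$ denote expectation under $G_i\,d\mathfrak m/m_i$.

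By (8), the integrand in (12) is $O(\eta^2\omega^{-4})$. Hence the indices with $m_i$ below a small multiple of $r^e\omega^4$ account for at most half of the lower bound in (12). Also $\sum_im_i\lesssim1$, and replacing $w$ by $w_i$ changes $\operatorname{div}(\pi X_w)$ by $O(r\eta\omega^{-2})=o(\eta)$. So for some $i$, with $X=X_{w_i}$ and $\dot\pi=\operatorname{div}(\pi X)$,

$$m_i\gtrsim r^e\omega^4,\qquad \mathbb E_i\,\dot\pi(c_0)^2\gtrsim\eta^2.\tag{13}$$

*A lower bound on the asymmetry.* Define $F$ and $R$ as in Lemma B.1, using $\mathbb E_i$. By (8), both have $C^n$ norm $O(\eta\omega^{-n-2})$ for $n\le s$. We have

$$\operatorname{div}_{c'}\big(F(c,c')X(c')\big)\Big|_{c=c'=c_0}=\mathbb E_i\,\dot\pi(c_0)^2 .$$

Since $\|X\|_{C^1}\lesssim\eta\omega^{-2}$, (13) gives $\|F\|_{C^1}\gtrsim\eta\omega^2$. The Gagliardo–Nirenberg inequality on $\mathcal C^2$ reads

$$\|F\|_{C^1}^{q+2}\lesssim\|F\|_2\,\|F\|_{C^2}^{q+1}.$$

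Combined with Lemma B.1, it gives

$$\|R\|_2\gtrsim\|F\|_2\gtrsim\eta\,\omega^{6q+8}.\tag{14}$$

*The test function.* Take

$$\Phi=\chi(y)\,G_i\Big(\frac{y'-y}{t}\Big)\,R(c,c').$$

On its support,

$$W_c=-tX(c)+O(tr\eta\omega^{-2}),\qquad W_{c'}=tX(c')+O(tr\eta\omega^{-2}).$$

By (11), weighting domains by $\chi(y)G_i((y'-y)/t)$ produces the measure $t^pr^em_i\,\mathbb E_i$ on $\pi$, up to an error of total variation $O(t^pr^e\,t/r)$. By (13), $t/r\lesssim rm_i$. After integration by parts in $c$ and $c'$, the components $W_c,W_{c'}$ therefore contribute

$$t^{p+1}r^em_i\Big(\|R\|_2^2+O(r\eta^2\omega^{-5})\Big)$$

to $\int W\cdot\nabla\Phi\,dK$. By (14) and the choice of $r$, this is $\gtrsim\eta^2\omega^{D_0}$, where $D_0$ depends only on $d$ and not on $N$.

The components $W_y,W_{y'}$ contribute $O(\eta^2\omega^{N-2}/(rt))$. We fix $N$ large enough that this is $O(\eta^2\omega^{D_0+1})$.

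Finally, $\|\Phi\|_{C^s}\lesssim(rt)^{-s}\eta\,\omega^{-s-2}$. So (9) yields (10) in this case too. □

*Proof of Theorem 2.2, part 1.* The space $H^s(\mathbb R^{2d})$ has a bounded reproducing kernel, so

$$\mathbb E\|Q_L-Q(\mathcal M)\|_*^2\lesssim1/L.$$

With probability at least $1-\delta$, therefore, $\zeta_L:=\|Q_L-Q(\mathcal M)\|_*\lesssim(\delta L)^{-1/2}$. Minimizers of (2) exist by compactness, and each satisfies

$$\|Q_L-Q(\hat{\mathcal M})\|_*+\beta r(\hat{\mathcal M})\le\zeta_L+\beta r(\mathcal M).$$

The penalty takes finitely many values, and $\zeta_L/\beta\to0$. Hence $r(\hat{\mathcal M})\le r(\mathcal M)$ for large $L$. Moreover,

$$\|Q(\hat{\mathcal M})-Q(\mathcal M)\|_*\le2\zeta_L+\beta r(\mathcal M)\to0.$$

By Proposition B.2 the dimensions agree. The penalties then cancel, so this distance is at most $2\zeta_L$. A second application of Proposition B.2 gives the rate. □

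*Proof of Theorem 2.2, part 2.* Let $g$ satisfy the decoder bounds with $B/2$. Let $\theta$ be a smooth function on $\mathcal Y$ with range $[-1,1]$, and let $v$ be a shared coordinate vector. Put

$$g_\varepsilon(y,c)=g(y,c+\varepsilon\theta(y)v).$$

For small $\varepsilon$, $(g_\varepsilon,\Lambda)\in\mathfrak M(B,k)$. For any $\alpha,\gamma$, compare two points with the same $c$ at which $\theta(\alpha(y))=1$ and $\theta(\alpha(y))=-1$. By (3), this gives $\operatorname{Err}(g_\varepsilon,g)\ge\varepsilon/B$.

Conditionally on the domain and on $y,y'$, the two models differ only by shifts of $\pi$ of size at most $\varepsilon$. Since $\pi$ is Lipschitz and bounded below, the Kullback–Leibler divergence between the laws of $L$ pairs is $O(L\varepsilon^2)$.

Take $\varepsilon$ to be a small multiple of $L^{-1/2}$. By Pinsker's inequality, the total variation distance is then at most $1/3$. As $\operatorname{Err}$ is a pseudometric, every estimator has error at least $\varepsilon/(2B)$ with probability at least $1/3$ under one of the two models. □
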